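\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tay}{\mathsf T}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\hF}{\widehat F}
\newcommand{\tM}{\widetilde M}

\begin{document}

\begin{center}
{\large\bf Estimating a Hidden Embedding in Matrix Completion with Smooth Non-linear Structure: A Polynomial-time Algorithm and Minimax Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Nuclear-norm penalization can complete a matrix whose rows are an $L$-times differentiable function of $K$ hidden coordinates, but it returns neither coordinates nor a function. We show that, for fixed $K$ and $L$, both can be computed in polynomial time. Given any matrix, our algorithm finds a $K$-dimensional embedding and a smooth decoder whose squared error is within a constant factor, plus a chosen tolerance, of the best possible under a given bound on the derivatives. The decoder may exceed that bound, which is measured in root mean square over the columns, by a polylogarithmic factor. Nothing is assumed about reach, injectivity or the distribution of the coordinates. Applied to the nuclear-norm estimator, the algorithm preserves its rate, which has exponent $2L/(2L+K)$. We then judge an embedding by the error of its best smooth decoder. Under this loss a second, computationally inefficient, estimator attains the rate $(\sqrt{np}/N)^{4L/(4L+K)}+n/N$, up to logarithms, from $N$ uniformly sampled noisy entries of an $n\times p$ matrix. We give a matching lower bound under a size condition that holds, for example, for large square matrices with $L>K/4$ and $N\le n^2$. A good embedding can therefore be learned faster than the matrix itself.
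\end{quotation}

\section{Introduction}

Many data matrices are believed to be driven by a few hidden variables that act non-linearly. An analyst who sees part of such a matrix usually wants two things. One is to fill in the missing entries. The other is to give each row a few coordinates from which it can be reconstructed. Principal curves (Hastie and Stuetzle, 1989), autoencoders and deep matrix factorization (Fan and Cheng, 2018) all look for such coordinates, together with a smooth map, or decoder, that turns coordinates back into rows.

Xiang et al.\ (2021) studied the first task for matrices with entries $m_{ij}=f_j(\theta_i)$, where the points $\theta_i\in[0,1]^K$ and the $L$-times differentiable functions $f_j$ are unknown. They showed that the nuclear-norm estimator of Koltchinskii et al.\ (2011) has mean squared error of order $((n\vee p)/N)^{2L/(2L+K)}$, up to a logarithm. They also showed that this is optimal when $n/p$ is fixed. Their analysis replaces the $K$ non-linear coordinates by polynomially many linear ones, and they left the estimation of the embedding as an open problem.

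That problem is difficult even for a complete, noiseless matrix. If the $\theta_i$ are known, a nearly smoothest decoder can be computed quickly (Fefferman and Klartag, 2009). If they are unknown, the problem is non-convex, and for $K=L=1$ it is a traveling salesman problem. For $L=1$, nested nets can be used to build parametrizations; see Balka and Keleti (2024). For $L\ge2$ this does not suffice, because derivatives must also agree at every scale. The statistical theory of principal curves and manifolds (K\'egl et al., 2000; Smola et al., 2001) concerns a global minimizer, which the accompanying algorithms are not guaranteed to find.

Rigorous methods for fitting manifolds rely on additional geometry, such as positive reach or a non-degenerate parametrization with well-spread coordinates (Aamari and Levrard, 2019; Fefferman et al., 2019; Feng, 2023). They describe the manifold locally and do not return a global $K$-dimensional embedding. The closest guarantee for arbitrary data is that of Fefferman et al.\ (2016). It concerns manifolds with reach at least $\tau$ and volume at most $V$, and its running time is exponential in $V/\tau^K$. The model of Xiang et al.\ allows self-intersections and cusps, so the reach can be zero.

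We address the open problem without such assumptions, and prove the following.
\begin{itemize}
\item[(i)] For fixed $K$ and $L$, the joint least squares problem for an embedding and a decoder can be solved approximately in polynomial time, for every input matrix. Apart from a chosen additive tolerance, we lose a constant factor in the error and a polylogarithmic factor in the bound on the derivatives (Theorem~\ref{thm:alg}). Applied after nuclear-norm completion, this gives an explicit embedding and decoder with the rate of Xiang et al.\ (Theorem~\ref{thm:plug}).
\item[(ii)] If an embedding is judged by its best decoder with polylogarithmically bounded derivatives, then an exhaustive search attains the rate $(\sqrt{np}/N)^{4L/(4L+K)}+n/N$, up to logarithms (Theorem~\ref{thm:fast}).
\item[(iii)] No method improves on this rate when $n\wedge p$ is large enough relative to it (Theorem~\ref{thm:lower}).
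\end{itemize}

The algorithm in (i) connects two existing tools. One is the bounded-depth interpolation theorem of Fefferman (2005). The other is the rounding method of Garg et al.\ (2000) for the group Steiner tree problem. The exponent in (ii) is familiar from non-parametric testing (Ingster and Suslina, 2003). Latent structure is known to be easier to estimate than the mean in some regimes of clustering (Ndaoud, 2022; Even et al., 2024) and ranking (Pilliat et al., 2023). To our knowledge, neither (i) nor the rate for smooth embeddings was previously known.

\section{Methods}

\subsection{Problem setup}

For a vector or matrix $U$, let $\|U\|$ be the root mean square of its entries, and let $|U|$ be its Euclidean (Frobenius) norm. For $n\times p$ matrices put $\langle U,V\rangle=(np)^{-1}\operatorname{tr}(U^TV)$, so that $\|U\|^2=\langle U,U\rangle$. We assume $n\ge2$. The integers $K,L\ge1$ are fixed. Constants $c,C$ may change from line to line and depend only on $K,L$ and the parameters $\gamma,\sigma>0$ below. In Lemma~\ref{lem:dict} and Theorem~\ref{thm:alg} they depend only on $K$ and $L$.

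We observe $N$ triples $(i_t,j_t,y_t)$ with
\begin{equation}\label{eq:model}
y_t=m_{i_tj_t}+\xi_t,\qquad t=1,\dots,N.
\end{equation}
The positions $(i_t,j_t)$ are uniform over the entries of $M\in\R^{n\times p}$, the errors $\xi_t$ are $N(0,\sigma^2)$, and all of these are independent.

\begin{condition}\label{cond}
There are points $\theta_i\in[0,1]^K$ and functions $f_j\in C^L([0,1]^K)$, whose partial derivatives of orders $0,\dots,L$ are bounded by $\gamma$ in absolute value, such that $m_{ij}=f_j(\theta_i)$. We write $M\in\mathcal M(L,\gamma,K)$.
\end{condition}

This is the class of Xiang et al., except that we also bound the derivatives of order below $L$. Their constants depend instead on the largest entry of $M$. We treat $K,L,\gamma,\sigma$ as known.

\subsection{Embeddings and Decoders}

An \emph{embedding} is a list $\Theta=(\theta_1,\dots,\theta_n)$ of points in $[0,1]^K$. A \emph{decoder} is a $C^L$ map $F:[0,1]^K\to\R^p$. We write $F(\Theta)$ for the matrix with rows $F(\theta_i)$, and set
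\[
\|F\|_{C^L}=\max_{|\alpha|\le L}\ \sup_\theta\|\partial^\alpha F(\theta)\|,
\]
where $|\alpha|$ is the order of the multi-index $\alpha$. Under Condition~\ref{cond}, $M=F(\Theta)$ with $\|F\|_{C^L}\le\gamma$.

The true embedding is not identifiable, because a change of coordinates can be absorbed into $F$. We therefore judge an embedding by how much of $M$ can be decoded smoothly from it:
\begin{equation}\label{eq:loss}
\ell_A(\Theta,M)=\inf_{\|G\|_{C^L}\le A}\|M-G(\Theta)\|^2 .
\end{equation}
The true embedding has zero loss when $A\ge\gamma$. The size of $A$ matters. If $A$ is a large multiple of $n^{L/K}$, then placing the rows on a grid in any order gives zero loss. In our upper bounds, $A$ is polylogarithmic.

\subsection{Approximation of Smooth Decoders}

The search over decoders becomes finite through the following lemma. It produces a short list of possible derivatives without any knowledge of the embedding.

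\begin{lemma}\label{lem:dict}
Let $x_1,\dots,x_n\in\R^p$ satisfy $\|x_i\|\le1$, and let $0<\epsilon\le1/2$. From these data one can list, in time polynomial in $n,p,1/\epsilon$, a set $\mathcal D$ of at most $(n/\epsilon)^C$ vectors with the following property. For all distinct $\theta_1,\dots,\theta_n\in[0,1]^K$ and all $F$ with $\|F\|_{C^L}\le1$, there is a map $G:\R^K\to\R^p$ such that
\[
\|G\|_{C^L}\le C,\qquad \|x_i-G(\theta_i)\|\le C\big(\|x_i-F(\theta_i)\|+\epsilon\big)\quad\text{for all }i,
\]
and every vector $\partial^\alpha G(\theta)$ with $|\alpha|<L$ and $\theta\in\R^K$ is within $C\epsilon^L$ of $\mathcal D$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:dict}. The algorithm, specified in Appendix~\ref{app:alg}, has three steps.
\begin{enumerate}
\item List all pairs consisting of a grid point in $[0,1]^K$ and a Taylor polynomial built from $\mathcal D$.
\item Arrange these pairs in random trees. Two pairs share a node at level $l$ only if they could come from one smooth map on a cube of side $2^{-l}$.
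\item Use a linear program and randomized rounding to choose subtrees that fit the rows. Glue the chosen polynomials into one decoder.
\end{enumerate}
Trees are adequate because a Taylor polynomial at a point determines the map on a surrounding cube of side $h$ up to $O(h^L)$, for all $h$ at once.

\section{Consistency}

Our main result is an oracle inequality that holds for an arbitrary matrix.

\begin{theorem}\label{thm:alg}
Fix $K,L\ge1$. There is a randomized algorithm that takes $X\in\R^{n\times p}$, $\gamma>0$ and $0<\epsilon\le1/2$, runs in time polynomial in $n,p,1/\epsilon$, and returns an embedding $\hT$ and a piecewise polynomial decoder $\hF$. With probability at least $1-1/n$,
\begin{align}
\|X-\hF(\hT)\|^2&\le C\inf_\Theta\ \inf_{\|F\|_{C^L}\le\gamma}\|X-F(\Theta)\|^2+C\gamma^2\epsilon^2,\label{eq:oracle}\\
\|\hF\|_{C^L}&\le C\gamma\,[\log(n/\epsilon)]^{L+3+3L/K}.\label{eq:smooth}
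\end{align}
\end{theorem}

Here time is counted in arithmetic operations. The proof, in Appendix~\ref{app:alg}, does not use the inner product on $\R^p$. The theorem therefore holds for any efficiently computable norm on the rows, with $\|X\|^2=n^{-1}\sum_i\|x_i\|^2$ and the same norm in $\|\cdot\|_{C^L}$. For the maximum norm, \eqref{eq:smooth} controls every coordinate of $\hF$ separately.

Now let $\widehat M$ be the estimator studied by Xiang et al. It soft-thresholds the singular values of the rescaled, zero-filled data matrix, and we tune it as in their Theorem~1.

\begin{theorem}\label{thm:plug}
Assume \eqref{eq:model}, Condition~\ref{cond} and $N\ge(n\wedge p)\log^2(n+p)$. Apply Theorem~\ref{thm:alg} to $X=\widehat M$ with $\epsilon=1/(2N)$. The total time is polynomial in $n,p,N$. With probability at least $1-3/n$, the decoder satisfies \eqref{eq:smooth} and
\begin{equation}\label{eq:plug}
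\|M-\hF(\hT)\|^2\le C\left[\frac{(n\vee p)\log(n+p)}{N}\right]^{\frac{2L}{2L+K}}.
\end{equation}
\end{theorem}

When $n/p$ is fixed, Theorem~3 of Xiang et al.\ shows, in its range of $N$, that \eqref{eq:plug} is optimal up to the logarithm among all estimators of $M$. Requiring only $K$ coordinates per row, and polynomial time, thus leaves the rate unchanged.

More can be said when the true coordinates can be read off the rows. Suppose that a Lipschitz map $\Psi:\R^p\to\R^K$ sends the $i$th row of $M$ to $\theta_i$ for every $i$. Then
\[
\frac1n\sum_i|\theta_i-\Psi(\hF(\widehat\theta_i))|^2\le\operatorname{Lip}(\Psi)^2\,\|M-\hF(\hT)\|^2 .
\]
Up to this error, the true coordinates are a Lipschitz function of the estimated ones.

Theorem~\ref{thm:plug} also bounds the loss \eqref{eq:loss}, but the bound is not optimal. It pays for estimating $p$ functions, which a good embedding does not require. Define
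\begin{equation}\label{eq:psi}
\psi=\left(\frac{\sqrt{np}}{N}\right)^{\frac{4L}{4L+K}}+\frac nN,\qquad \Lambda=\log(npN).
\end{equation}

\begin{theorem}\label{thm:fast}
Assume \eqref{eq:model} and $\psi\le1$. There is an estimator $\hT$, defined by exhaustive search, such that for every $M\in\mathcal M(L,\gamma,K)$, with probability at least $1-Ce^{-cn}$,
\[
\ell_A(\hT,M)\le C\Lambda^3\psi\qquad\text{for all }A\ge C\Lambda^{L+1+L/K}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fast}. It uses only the mean and variance of the noise. By convex duality, the loss is controlled by quadratic functionals of $M$, and differences between these can be estimated more accurately than $M$ itself.

For a square matrix with $K=L=1$, the rate is $(n/N)^{4/5}$, compared with $(n/N)^{2/3}$ for completion. For a wide matrix, the bound can tend to zero when $\sqrt{np}\ll N\ll p$, although most columns then contain no observation.

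\section{Minimax Lower Bound}

The rate $\psi$ cannot be improved, even if the decoder is allowed to be much rougher than the true one.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:model}. There are constants $c,c'>0$ such that, whenever $A\ge1$, $\psi\le1$ and
\begin{equation}\label{eq:size}
(A^2/\psi)^{K/(2L)}\le c'(n\wedge p),
\end{equation}
we have
\[
\inf_{\hT}\ \sup_{M\in\mathcal M(L,\gamma,K)}\mathbb P_M\big(\ell_A(\hT,M)\ge c\psi\big)\ge1/2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, Theorems~\ref{thm:fast} and~\ref{thm:lower} determine the minimax rate up to $\Lambda^3$ for every $A$ that both allow.

The left side of \eqref{eq:size} is, up to a constant, the number of polynomial pieces needed to approximate a decoder to accuracy $\sqrt\psi$. Some such restriction is needed, by the remark after \eqref{eq:loss}. For $n=p$ and polylogarithmic $A$, the left side is $(N/n)^{2K/(4L+K)}$ up to logarithms. Hence, for large $n$, \eqref{eq:size} holds for all $N\le n^2$ if $L>K/4$, and for all $N\le n^{3/2}$ whatever $K$ and $L$ are.

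\section{Discussion}

Smoothness alone is enough to turn a completed matrix into a $K$-dimensional embedding and a smooth decoder in polynomial time. Because Theorem~\ref{thm:alg} accepts any input, it will also carry over the accuracy of any better completion method.

The results have limits. The degree of the running time depends on the constant in Fefferman's theorem and is large, so we do not propose the algorithm for practical use. The estimated embedding may also cut the manifold into pieces. Rows with nearby estimated coordinates have nearby fitted values, but nearby rows can receive distant coordinates.

We do not know whether the polylogarithmic factor in \eqref{eq:smooth} can be replaced by a constant, or whether the rate of Theorem~\ref{thm:fast} can be attained in polynomial time. The low-degree lower bounds for clustering of Even et al.\ (2024) and Even (2026) suggest that the second answer is negative for square matrices, but we have not proved this.

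\newpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Proof of Lemma~\ref{lem:dict}}\label{app:dict}

We use the standard fact that a $C^L$ function on $[0,1]^K$ extends to $\R^K$ with its norm multiplied by at most $C$. We also use the theorem of Fefferman (2005) on linear interpolation operators of bounded depth for finite sets, in the following form.

\begin{proposition}\label{prop:feff}
There are constants $k^\#$ and $C^\#$, depending only on $K$ and $L$, with the following property. Let $\theta_1,\dots,\theta_n\in\R^K$ be distinct and let $e_1,\dots,e_n\ge0$. Then there are $g_1,\dots,g_n\in C^L(\R^K)$ such that:
\begin{itemize}
\item[(a)] at each point, at most $k^\#$ of the $g_i$ are non-zero;
\item[(b)] if $b\in\R^n$ and some $f$ with $\|f\|_{C^L(\R^K)}\le1$ satisfy $|b_i-f(\theta_i)|\le e_i$ for all $i$, then $g=\sum_ib_ig_i$ satisfies $\|g\|_{C^L(\R^K)}\le C^\#$ and $|b_i-g(\theta_i)|\le C^\#e_i$ for all $i$.
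\end{itemize}
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Let $\mathcal D$ consist of all sums $\sum_ib_ix_i$ with at most $2^Lk^\#$ non-zero coefficients, each an integer multiple of $\epsilon^L$ of absolute value at most $C^\#/\epsilon$. There are at most $(n/\epsilon)^C$ such sums.

Given $\Theta$ and $F$, apply Proposition~\ref{prop:feff} with $e_i=\|x_i-F(\theta_i)\|+\epsilon$, and put $G=\sum_ig_ix_i$. Let $\varphi$ be a linear functional on $\R^p$ of norm one. Then $\varphi\circ F$ extends to $\R^K$ with norm at most $C$, where $C\ge1$, so (b) applies to $b_i=\varphi(x_i)/C$. Taking the supremum over $\varphi$ gives the two displayed bounds of the lemma.

Next apply (b) with $f=0$ and with $b$ equal to $\epsilon$ times the $i$th unit vector. This gives $\|g_i\|_{C^L}\le C^\#/\epsilon$. The derivative $\partial^\alpha g_i(\theta)$ is a limit of difference quotients that use at most $2^L$ points, the same for all $i$. By (a), it is non-zero for at most $2^Lk^\#$ indices $i$. Rounding these coefficients toward zero, to multiples of $\epsilon^L$, moves $\partial^\alpha G(\theta)$ by at most $2^Lk^\#\epsilon^L$ and puts it in $\mathcal D$.
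\end{proof}

\section{Gluing Polynomials on Dyadic Cubes}\label{app:glue}

Both upper bounds use the following construction. Fix an integer $J\ge1$. In this appendix and the next two, a \emph{cube} is a dyadic subcube $Q$ of $Q_0=[0,1]^K$ with side $h_Q=2^{-l}$, where the \emph{level} $l$ lies in $\{0,\dots,J\}$. Its center is $z_Q$, and its parent is $Q^+$ if $l\ge1$. A \emph{polynomial} is a polynomial map $P:\R^K\to\R^p$ of degree less than $L$. Put
\[
|P|_Q=\max_{|\alpha|<L}h_Q^{|\alpha|-L}\|\partial^\alpha P(z_Q)\| .
\]
Let $\Tay_zG$ be the Taylor polynomial of degree $L-1$ of $G$ at $z$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|P|_Q\le C|P|_{Q^+},\qquad |\Tay_zG-\Tay_{z'}G|_Q\le C\|G\|_{C^L}\quad(z,z'\in Q).
\end{equation}

Set $\eta=1/(32K(J+1))$. Let $\mathcal Z$ be the set of centers $z$ of level-$J$ cubes that are at distance at least $\eta h_Q$ from the boundary of every cube $Q\ni z$. For $\theta,s\in Q_0$, let $z_s(\theta)$ be the center of the level-$J$ cube containing $(\theta+s)/2$, with ties broken by a fixed rule.

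\begin{lemma}\label{lem:shift}
If $\theta$ is fixed and $s$ is uniform on $Q_0$, then $\mathbb P(z_s(\theta)\in\mathcal Z)\ge3/4$.
\end{lemma}

\begin{proof}
Each coordinate of $z_s(\theta)$ is at distance at least $2^{-J-1}$ from $2^{-l}\mathbb Z$. If this distance is less than $\eta2^{-l}$, then the same coordinate of $(\theta+s)/2$ is within $2\eta2^{-l}$ of $2^{-l}\mathbb Z$. That coordinate has density at most $2$ on $[0,1]$, so this has probability at most $8\eta$. Sum over the $K$ coordinates and the $J+1$ levels.
\end{proof}

For an integer $T\ge1$, let $\iota_1,\dots,\iota_T$ scale and translate $Q_0$ onto distinct cells of the grid on $Q_0$ with mesh $1/\lceil T^{1/K}\rceil$.

\begin{lemma}\label{lem:glue}
Suppose that for each $\nu\le T$ and each cube $Q$ we have a polynomial $D_{\nu,Q}$ with $|D_{\nu,Q}|_Q\le b$. Then there is an explicit piecewise polynomial decoder $G$ such that
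\[
\|G\|_{C^L}\le CbJ^{L+1}T^{L/K},\qquad G(\iota_\nu z)=\sum_{Q\ni z}D_{\nu,Q}(z)\quad(z\in\mathcal Z,\ \nu\le T).
\]
\end{lemma}

\begin{proof}
Take piecewise polynomial $C^L$ cutoffs $\chi_Q$ that are supported in the interior of $Q$, equal one at distance at least $\eta h_Q$ from its boundary, and satisfy $|\partial^\beta\chi_Q|\le C(\eta h_Q)^{-|\beta|}$ for $|\beta|\le L$. On $Q$ we have $\|\partial^\alpha D_{\nu,Q}\|\le Cbh_Q^{L-|\alpha|}$. Leibniz's rule therefore gives $\|\chi_QD_{\nu,Q}\|_{C^L}\le Cb\eta^{-L}$.

At each point, at most $J+1$ terms of $G_\nu=\sum_Q\chi_QD_{\nu,Q}$ contribute. Thus $\|G_\nu\|_{C^L}\le CbJ^{L+1}$, and $G_\nu$ vanishes near the boundary of $Q_0$. Let $G=G_\nu\circ\iota_\nu^{-1}$ on $\iota_\nu Q_0$, and $G=0$ elsewhere.
\end{proof}

\section{Deriving the Oracle Inequality}\label{app:alg}

By scaling, assume $\gamma=1$. For the analysis, fix a pair $(\Theta,F)$ that comes within $\epsilon^2$ of the infimum in \eqref{eq:oracle}. By continuity, we may take the $\theta_i$ to be distinct.

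The algorithm first replaces each row $x_i$ of norm greater than one by $x_i/\|x_i\|$. This moves the row by $\|x_i\|-1\le\|x_i-F(\theta_i)\|$, which affects only the constants in \eqref{eq:oracle}. So assume $\|x_i\|\le1$, and put
\[
e_i=\|x_i-F(\theta_i)\|+\epsilon,\qquad J=\lceil\log_2(1/\epsilon)\rceil .
\]
It suffices to obtain \eqref{eq:smooth} together with $\sum_i\|x_i-\hF(\widehat\theta_i)\|^2\le C\sum_ie_i^2$.

\subsection{Constructing the candidates}

Let $C_0$ be a sufficiently large constant. A \emph{candidate} is a pair $u=(z_u,P_u)$, where $z_u\in\mathcal Z$ and $P_u$ is a polynomial such that
\[
2^{-|\alpha|}\partial^\alpha P_u(z_u)\in\mathcal D\quad(|\alpha|<L),\qquad |P_u|_{Q_0}\le C_0 .
\]
There are at most $(n/\epsilon)^C$ candidates. The cost of $u$ for row $i$ is $c_{iu}=\|x_i-P_u(z_u)\|^2$.

Take $G$ from Lemma~\ref{lem:dict}. For $s\in Q_0$ put $G_s(z)=G(2z-s)$. For $z\in\mathcal Z$, let $u_s(z)$ be the pair consisting of $z$ and the polynomial obtained from $\Tay_zG_s$ by rounding each $\partial^\alpha G(2z-s)$ to $\mathcal D$. The rounding changes all derivatives on $Q_0$ by at most $C\epsilon^L$. Since $h_Q\ge\epsilon/2$, the change has $|\cdot|_Q$-norm at most $C$ for every cube $Q$. For large $C_0$, it follows that $u_s(z)$ is a candidate and, by \eqref{eq:taylor}, that
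\begin{equation}\label{eq:diam}
|P_{u_s(z)}-P_{u_s(z')}|_Q\le C_0\qquad(z,z'\in\mathcal Z\cap Q).
\end{equation}
Moreover, $2z_s(\theta_i)-s$ is within $C\epsilon$ of $\theta_i$. Hence
\begin{equation}\label{eq:cost}
c_{i,u_s(z)}\le Ce_i^2\qquad\text{if }z=z_s(\theta_i)\in\mathcal Z .
\end{equation}
The algorithm does not know the candidates $u_s(z)$. We use them only to show that a good solution exists.

\subsection{Constructing the trees}

We use random hierarchical partitions, in the spirit of Bartal (1996), generated by the exponential shifts of Miller et al.\ (2013).

For each cube $Q$ of level less than $J$, partition the candidates with $z_u\in Q$ as follows. Give each of them an independent exponential variable $E_u$ with mean $8C_0J$. Assign $u$ to the candidate $u'$ that maximizes the score $E_{u'}-|P_u-P_{u'}|_Q$. Candidates with the same assignment form a part. For cubes of level $J$, use the partition into singletons.

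These partitions have two properties. First, if $u$ is assigned to $u'$, then $|P_u-P_{u'}|_Q\le E_{u'}$, because the winning score is at least $E_u\ge0$. Every part therefore has $|\cdot|_Q$-diameter at most $2\max_uE_u$.

Second, a fixed set of diameter at most $C_0$ lies in a single part with probability at least $1-1/(4J)$. To see this, pick $u$ in the set. It suffices that the best score for $u$ exceeds all other scores by more than $2C_0$. For each $u'$, condition on the variables other than $E_{u'}$ and use
\[
\mathbb P(E_{u'}>x+2C_0)\ge e^{-1/(4J)}\,\mathbb P(E_{u'}>x)\qquad(x\in\R).
\]
Thus the probability that $u'$ wins by this margin is at least $e^{-1/(4J)}$ times the probability that it wins. Summing over $u'$ proves the claim.

The partitions define a tree. Two candidates belong to the same \emph{node of level $l$} if they lie in the same level-$l$ cube $Q$, and in the same part for $Q$ and for every cube containing $Q$. Nodes of consecutive levels are joined by inclusion. The leaves are the single candidates, at level $J$. Each node $v$ has a cube $Q_v$, and we let $P_v$ be the polynomial of one of its members.

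Make $T_0=\lceil\log_2(3n^2)\rceil$ independent copies of this construction. Attach all nodes of level $0$ to a common root $o$, and put $P_o=0$. At most $(n/\epsilon)^C$ exponential variables are used. With probability at least $1-1/(3n)$, all are at most $C\log^2(n/\epsilon)$. On this event every node $v\ne o$, with parent $v^+$, satisfies
\begin{equation}\label{eq:incr}
|P_v-P_{v^+}|_{Q_v}\le C\log^2(n/\epsilon).
\end{equation}
At level $0$ this follows from the definition of a candidate. At higher levels, both polynomials come from the same part for $Q_{v^+}$, and \eqref{eq:taylor} applies.

Divide the children of each node into \emph{slots}. The children of $o$ are grouped by copy, and the children of any other node are grouped by cube. Call a set of nodes \emph{admissible} if it contains $o$, contains the parent of each of its other members, and contains at most one node from each slot. By induction on the level, an admissible set contains at most one node for each copy and cube.

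\begin{lemma}\label{lem:feas}
With probability at least $1-1/(3n)$, some admissible set contains, for every $i$, a leaf $u$ with $c_{iu}\le Ce_i^2$.
\end{lemma}

\begin{proof}
For each copy, draw an independent uniform shift $s$. In that copy, call a cube $Q$ \emph{intact} if all the candidates $u_s(z)$ with $z\in\mathcal Z\cap Q$ lie in one part of its partition. Cubes of level $J$ are always intact. Call $z\in\mathcal Z$ intact if all cubes containing it are intact.

In every copy, take the leaves $u_s(z)$ with $z$ intact, together with their ancestors and $o$. Two intact points in a common cube have the same ancestor at that cube. This set of nodes is therefore admissible.

Fix a row $i$ and a copy. By Lemma~\ref{lem:shift}, \eqref{eq:diam} and the second property of the partitions, $z_s(\theta_i)$ belongs to $\mathcal Z$ and is intact with probability at least $1-1/4-J/(4J)=1/2$. The probability that some row fails in all copies is at most $n2^{-T_0}\le1/(3n)$. Now apply \eqref{eq:cost}.
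\end{proof}

\subsection{The linear program and its rounding}

Introduce variables $\pi_v\ge0$ for the nodes and $\phi_{iu}\ge0$ for the rows $i$ and leaves $u$. Let $\phi_i(v)$ be the sum of $\phi_{iu}$ over the leaves at or below $v$. Solve
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\sum_{i,u}\phi_{iu}c_{iu}\\
\text{subject to}\quad&\pi_o=1,\qquad\sum_{v'\in\mathcal S}\pi_{v'}\le\pi_v\quad\text{for each slot $\mathcal S$ of children of }v,\\
&\phi_i(o)=1,\qquad\phi_i(v)\le\pi_v\quad\text{for all }i,v .
\end{aligned}
\end{equation}
This program has polynomial size. Its costs are at most $C$ and may be rounded up to multiples of $\epsilon^2$ without affecting any bound below. It can therefore be solved in polynomial time.

Let $\bar c_i=\sum_u\phi_{iu}c_{iu}$ at the optimum. On the event of Lemma~\ref{lem:feas}, the indicators of the admissible set and of one cheap leaf for each row form a feasible point. Hence $\sum_i\bar c_i\le C\sum_ie_i^2$.

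We round as in Garg et al.\ (2000), except that the choices within a slot are mutually exclusive. Select $o$. For each selected node $v$, and independently for each of its slots, select at most one child, taking $v'$ with probability $\pi_{v'}/\pi_v$. The resulting set is admissible, and it contains each node $v$ with probability $\pi_v$. The second-moment argument below is standard for such roundings; see Rothvo{\ss} (2011).

\begin{lemma}\label{lem:round}
For each $i$, with probability at least $1/(4(J+2))$, a leaf with $c_{iu}\le2\bar c_i$ is selected.
\end{lemma}

\begin{proof}
Let $W$ be the sum of $\phi_{iu}/\pi_u$ over the selected leaves with $c_{iu}\le2\bar c_i$. Markov's inequality for the weights $\phi_{iu}$ gives $\E W\ge1/2$.

Suppose that leaves $u,u'$ have lowest common ancestor $v$, with $\pi_v>0$. If their paths leave $v$ through the same slot, they cannot both be selected. Otherwise, and also when $u=u'=v$, both are selected with probability $\pi_u\pi_{u'}/\pi_v$. Therefore
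\[
\E W^2\le\sum_{v:\,\pi_v>0}\frac{\phi_i(v)^2}{\pi_v}\le\sum_v\phi_i(v)=J+2 .
\]
The claim follows from $\mathbb P(W>0)\ge(\E W)^2/\E W^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Repeat the rounding $T_1=\lceil4(J+2)\log(3n^2)\rceil$ times. With probability at least $1-1/(3n)$, every row $i$ has a selected leaf of cost at most $2\bar c_i$ in some repetition.

Index the pairs (copy, repetition) by $\nu\le T$, where $T=T_0T_1\le C\log^3(n/\epsilon)$. If $\nu$ has a selected node $v$ with cube $Q$, put $D_{\nu,Q}=P_v-P_{v^+}$. Otherwise put $D_{\nu,Q}=0$. Let $\hF$ be the decoder of Lemma~\ref{lem:glue}. By \eqref{eq:incr}, it satisfies \eqref{eq:smooth}.

For each leaf $u$ selected in $\nu$, the sum in Lemma~\ref{lem:glue} telescopes to $\hF(\iota_\nu z_u)=P_u(z_u)$. Give each row its cheapest selected leaf, and set $\widehat\theta_i=\iota_\nu z_u$ accordingly. Then
\[
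\sum_i\|x_i-\hF(\widehat\theta_i)\|^2\le2\sum_i\bar c_i\le C\sum_ie_i^2 .
\]
The three failure probabilities add up to at most $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
By Theorem~2 of Xiang et al.\ (2021), in the explicit form given in its proof, $\|\widehat M-M\|^2$ is bounded by the right side of \eqref{eq:plug} with probability at least $1-2/(n+p)$. By Condition~\ref{cond}, the infimum in \eqref{eq:oracle} is at most $\|\widehat M-M\|^2$. Theorem~\ref{thm:alg} and the triangle inequality give $\|M-\hF(\hT)\|^2\le C\|\widehat M-M\|^2+CN^{-2}$, which proves \eqref{eq:plug}.
\end{proof}

\section{Deriving the Faster Rate}\label{app:fast}

\subsection{Linear and quadratic functionals}

A Poisson variable with mean $N/2$ exceeds $N$ with probability at most $e^{-cN}$, and $N\ge n$ because $\psi\le1$. At this cost in probability, we may assume that we have five independent samples, each of Poisson size with mean $N/10$.

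Let $\tM$ be a fixed, known matrix with entries bounded by $\gamma$, and put $\Delta=M-\tM$. From one sample, and for an $n\times p$ matrix $U$, form
\[
Z(U)=\frac{10}{N}\sum_t(y_t-\widetilde m_{i_tj_t})\,u_{i_tj_t}.
\]
This has mean $\langle U,\Delta\rangle$ and variance at most $\tau\|U\|^2$, where $\tau=10(4\gamma^2+\sigma^2)/N$. Matrices with disjoint supports give independent statistics.

For an integer $H\ge1$, split the sample at random into $8H$ independent Poisson samples, and take the median of the corresponding unbiased statistics. By the inequalities of Chebyshev and Hoeffding, this median $Z_H(U)$ satisfies
\begin{equation}\label{eq:mom}
\mathbb P\big(|Z_H(U)-\langle U,\Delta\rangle|>6\|U\|\sqrt{\tau H}\big)\le e^{-H}.
\end{equation}

We need a similar bound for quadratic functionals. Sparse sampling makes the usual unbiased estimator heavy-tailed, so we first remove the large coordinates. The removal step follows the median-of-means approach of Lugosi and Mendelson (2019).

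\begin{lemma}\label{lem:quad}
Let $U_1,\dots,U_d$ be matrices, possibly zero, with disjoint supports and $\|U_l\|\le1$. Suppose that $\|\Delta\|^2\le\tau d$. For each integer $H\ge1$, four of the samples give an estimator of $\sum_l\langle U_l,\Delta\rangle^2$ whose error is at most
\[
C\tau\big(\sqrt{dH}+H\log(2d)\big)
\]
with probability at least $1-4e^{-H}$.
\end{lemma}

\begin{proof}
Put $a_l=\langle U_l,\Delta\rangle$. For $b\in\R^d$ we have $\|\sum_lb_lU_l\|\le|b|$. Thus $|a|^2\le\tau d$, and \eqref{eq:mom} provides an estimate of each $b^Ta$.

\emph{Step 1.} For each set of $H\wedge d$ coordinates, take a $1/2$-net of the unit vectors supported there. At most $(5d)^H$ vectors $b$ are needed in total. With probability at least $1-e^{-H}$, the first sample estimates all the values $b^Ta$ to within $\rho=C\sqrt{\tau H\log(2d)}$. Let $\tilde a$ be a vector of least norm for which all the values $b^T\tilde a$ are within $\rho$ of these estimates, or zero if there is none. Put $e=a-\tilde a$.

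On this event, $|\tilde a|\le|a|$, so $|e|^2\le4\tau d$. Also $|b^Te|\le2\rho$ on the nets. Let $I$ index the $H\wedge d$ largest values of $|e_l|$. It follows that
\[
\sum_{l\in I}e_l^2\le16\rho^2,\qquad e_l^2\le16\rho^2/H\quad(l\notin I).
\]
Condition on the first sample and on this event. We estimate the two unknown terms in
\[
|a|^2=2\tilde a^Ta-|\tilde a|^2+|e|^2 .
\]

\emph{Step 2.} By \eqref{eq:mom}, the second sample estimates $\tilde a^Ta$ to within $6\tau\sqrt{dH}$, with probability at least $1-e^{-H}$.

\emph{Step 3.} Let $Z,Z'$ be the statistics of the last two samples, and put
\[
W_l=(Z(U_l)-\tilde a_l)(Z'(U_l)-\tilde a_l).
\]
These variables are independent. They satisfy $\E W_l=e_l^2$, $\E|W_l|\le e_l^2+\tau$ and
\[
\sum_l\operatorname{Var}W_l\le\sum_l(2\tau e_l^2+\tau^2)\le9d\tau^2 .
\]
Let $\bar W_l$ be $W_l$ clipped to $[-\beta,\beta]$, where $\beta=\tau\sqrt{d/H}+32\rho^2/H$. We estimate $|e|^2$ by $\sum_l\bar W_l$.

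For $l\notin I$ we have $e_l^2\le\beta/2$, and so
\[
|W_l-\bar W_l|\le(|W_l-e_l^2|-\beta/2)_+\le(W_l-e_l^2)^2/(2\beta).
\]
For $l\in I$ we use $|W_l-\bar W_l|\le|W_l|$. The total bias is thus at most $9d\tau^2/(2\beta)+16\rho^2+H\tau$. Clipping does not increase variances. By Bernstein's inequality, $\sum_l\bar W_l$ is within $C(\tau\sqrt{dH}+\beta H)$ of its mean with probability at least $1-2e^{-H}$. Each of these terms is within the claimed bound.
\end{proof}

\subsection{A quadratic criterion for embeddings}

Put
\[
r=\psi^{-K/(2L)},\qquad J=\lceil\log_2N\rceil,\qquad T=\lceil\log_2n\rceil,\qquad\delta=\Lambda^3\psi .
\]
Let $J_0\ge0$ be the least integer with $2^{-2LJ_0}\le\psi$. Then $J_0\le J$ and $2^{KJ_0}\le Cr$. From \eqref{eq:psi},
\begin{equation}\label{eq:balance}
\sqrt{rnp}/N\le\psi,\qquad n/N\le\psi .
\end{equation}

A \emph{placement} $\omega$ gives each row an index $\nu_i\le T$ and a point $z_i\in\mathcal Z$. It defines the embedding $\Theta_\omega=(\iota_{\nu_i}z_i)_{i\le n}$. Row $i$ \emph{belongs} to a pair $\kappa=(\nu,Q)$ if $\nu_i=\nu$ and $z_i\in Q$. A \emph{cell} is such a pair that contains a row and has level at most $J_0$. The number $R$ of cells is at most $n(J_0+1)$.

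Let $q$ be the number of multi-indices with $|\alpha|<L$. For a cell $\kappa=(\nu,Q)$, define $\Phi_\kappa\in\R^{n\times q}$ by
\[
(\Phi_\kappa)_{i\alpha}=\mathbf 1\{i\text{ belongs to }\kappa\}\,h_Q^{L-|\alpha|}(z_i-z_Q)^\alpha/\alpha! .
\]
If $B_\kappa\in\R^{q\times p}$, the rows of $\Phi_\kappa B_\kappa$ in the cell are the values $D(z_i)$ of a polynomial $D$ with $\|B_\kappa\|\le|D|_Q\le\sqrt q\,\|B_\kappa\|$. Every polynomial arises in this way.

For positive weights $w=(w_\kappa)$, consider the ridge criterion
\begin{equation}\label{eq:ridge}
\mathcal E_{\omega,w}=\min_B\Big\{\Big\|M-\sum_\kappa\Phi_\kappa B_\kappa\Big\|^2+\sum_\kappa w_\kappa\|B_\kappa\|^2\Big\}=\langle M,(I_n-S)M\rangle .
\end{equation}
Here $S=S_{\omega,w}$ is given by the usual ridge formula,
\[
I_n-S=\Big(I_n+\sum_\kappa\frac{q}{nw_\kappa}\Phi_\kappa\Phi_\kappa^T\Big)^{-1}.
\]
We restrict the weights to positive integer multiples of $\delta/R$ with sum at most $2\delta$. There are at most $4^R$ such vectors. Hence the total number of pairs $(\omega,w)$ is at most $e^{Cn\Lambda}$. Let $\mathcal E_\omega=\max_w\mathcal E_{\omega,w}$.

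\begin{lemma}\label{lem:crit}
Under Condition~\ref{cond}, the following hold.
\begin{itemize}
\item[(i)] Some placement $\omega^*$ has $\mathcal E_{\omega^*}\le C\delta$.
\item[(ii)] If $\mathcal E_\omega\le C_1\delta$, then $\ell_A(\Theta_\omega,M)\le C_1\delta$ for all $A\ge C\sqrt{C_1}\,\Lambda^{L+1+L/K}$.
\item[(iii)] Each $S_{\omega,w}$ is a sum of $q(J_0+1)$ matrices of the form $\sum_kv_kv_k^T$. In each of them there are at most $C\Lambda r$ vectors $v_k\in\R^n$, with disjoint supports and $|v_k|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $M=F(\Theta)$, and extend $F$ to $\R^K$ with $\|F\|_{C^L}\le C$. Since $n4^{-T}<1$, Lemma~\ref{lem:shift} gives shifts $s_1,\dots,s_T$ such that each row has an index $\nu_i$ with $z_i:=z_{s_{\nu_i}}(\theta_i)\in\mathcal Z$. This defines $\omega^*$.

Put $F_\nu(z)=F(2z-s_\nu)$. On the cell $(\nu,Q)$ use the polynomial $\Tay_{z_Q}F_\nu-\Tay_{z_{Q^+}}F_\nu$, omitting the second term at level $0$. By \eqref{eq:taylor}, all $\|B_\kappa\|\le C$. For row $i$ these polynomials telescope to a Taylor polynomial of level $J_0$. Its value at $z_i$ is within $C(2^{-LJ_0}+2^{-J})\le C\sqrt\psi$ of $F(\theta_i)$. Thus $\mathcal E_{\omega^*,w}\le C\psi+C\delta$ for every allowed $w$.

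(ii) Every vector $w\ge0$ with sum $\delta$ is dominated coordinatewise by an allowed weight vector. The objective in \eqref{eq:ridge} is convex in $B$ and affine and non-decreasing in $w$. The minimax theorem, applied on the compact simplex of weights with sum $\delta$, gives
\[
\min_B\Big\{\Big\|M-\sum_\kappa\Phi_\kappa B_\kappa\Big\|^2+\delta\max_\kappa\|B_\kappa\|^2\Big\}\le\mathcal E_\omega .
\]
A minimizer has squared error at most $C_1\delta$ and $\max_\kappa\|B_\kappa\|^2\le C_1$. Apply Lemma~\ref{lem:glue} to the corresponding polynomials, using zero for pairs $(\nu,Q)$ that are not cells.

(iii) Let $\Sigma_l$ be $I_n$ plus the terms $q\Phi_\kappa\Phi_\kappa^T/(nw_\kappa)$ of level at least $l$. Then $\Sigma_{J_0+1}=I_n$ and
\[
S=\sum_{l=0}^{J_0}(\Sigma_{l+1}^{-1}-\Sigma_l^{-1}),\qquad
\Sigma_{l+1}^{-1}-\Sigma_l^{-1}=\Sigma_{l+1}^{-1}(\Sigma_l-\Sigma_{l+1})\Sigma_l^{-1}.
\]
Both $\Sigma_l$ and $\Sigma_{l+1}$ are block diagonal with respect to the cells of level $l$. There are at most $T2^{KJ_0}\le C\Lambda r$ such cells. The $l$th summand lies between $0$ and $I_n$, and each of its blocks has rank at most $q$. Diagonalize the blocks. For each $k\le q$, collect the $k$th rank-one term from every block.
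\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

\emph{A pilot estimate.} The functions in Condition~\ref{cond} have metric entropy at most $C\epsilon^{-K/L}$ at radius $\epsilon$ in the supremum norm (Kolmogorov and Tikhomirov, 1959). Discretizing the $\theta_i$ as well, we obtain a $\sqrt\psi$-net $\mathcal N\subset\mathcal M(L,\gamma,K)$ whose cardinality has logarithm at most $C(rp+n\Lambda)$.

Use one sample, and \eqref{eq:mom} with the zero matrix in place of $\tM$, to estimate $\langle U,M\rangle$ for every normalized difference $U$ of two elements of $\mathcal N$. With probability at least $1-e^{-n}$, all errors are at most $\rho_0=C\sqrt{\tau(rp+n\Lambda)}$. Let $\tM$ be an element of $\mathcal N$ that minimizes the largest discrepancy between $\langle U,\tM\rangle$ and these estimates.

The net point $M^*$ nearest to $M$ has discrepancy at most $\rho_0+\sqrt\psi$. Taking $U$ proportional to $\tM-M^*$ gives $\|\tM-M^*\|\le2(\rho_0+\sqrt\psi)$. Since $n\le N\psi$, we conclude that
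\[
\|\Delta\|^2\le\tau d,\qquad\text{where }\Delta=M-\tM\text{ and }d=\lceil C\Lambda(rp+N\psi)\rceil .
\]
From now on, condition on this sample and on this event.

\emph{Estimating the criterion.} For each $(\omega,w)$,
\[
\mathcal E_{\omega,w}-\|\Delta\|^2=\langle\tM,(I_n-S)\tM\rangle+2\langle(I_n-S)\tM,\Delta\rangle-\langle\Delta,S\Delta\rangle .
\]
The term $\|\Delta\|^2$ is common to all pairs, so it need not be estimated. The first term on the right is known. For the other two, take $H=\lceil Cn\Lambda\rceil$ with $C$ large. By \eqref{eq:balance},
\[
\tau\sqrt{dH}\le C\Lambda\psi,\qquad\tau H\log(2d)\le C\Lambda^2\psi .
\]

Since $0\preceq S\preceq I_n$, we have $\|(I_n-S)\tM\|\le\mathcal E_{\omega,w}^{1/2}+\sqrt{\tau d}$. By \eqref{eq:mom}, the second term can be estimated with error at most
\[
12\big(\mathcal E_{\omega,w}^{1/2}+\sqrt{\tau d}\big)\sqrt{\tau H}\le\tfrac12\mathcal E_{\omega,w}+C\delta .
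\]

For the third term, consider one of the matrices $\sum_kv_kv_k^T$ in Lemma~\ref{lem:crit}(iii). Let $U_{kj}$ have $j$th column $\sqrt{np}\,v_k$ and zeros elsewhere. These matrices have disjoint supports and $\|U_{kj}\|\le1$, and
\[
\Big\langle\Delta,\sum_kv_kv_k^T\Delta\Big\rangle=\sum_{k,j}\langle U_{kj},\Delta\rangle^2 .
\]
There are at most $d$ of them if the constant in $d$ is large, so Lemma~\ref{lem:quad} applies. Adding the $q(J_0+1)\le C\Lambda$ estimates gives an error of at most $C\Lambda^3\psi=C\delta$.

A union bound now yields statistics $\widehat{\mathcal E}_{\omega,w}$ such that, with probability at least $1-e^{-n}$,
\[
\big|\widehat{\mathcal E}_{\omega,w}+\|\Delta\|^2-\mathcal E_{\omega,w}\big|\le\tfrac12\mathcal E_{\omega,w}+C\delta\qquad\text{for all }(\omega,w).
\]

\emph{Selecting the embedding.} Let $\widehat\omega$ minimize $\max_w\widehat{\mathcal E}_{\omega,w}$, and put $\hT=\Theta_{\widehat\omega}$. Comparison with $\omega^*$ gives
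\[
\tfrac12\mathcal E_{\widehat\omega}\le\tfrac32\mathcal E_{\omega^*}+C\delta .
\]
Parts (i) and (ii) of Lemma~\ref{lem:crit} complete the proof. \qed

\section{Deriving the Minimax Lower Bound}\label{app:lower}

We draw $M$ with randomly labeled rows and show that the data carry little information about the labels. We then show that any good embedding would carry more.

\subsection{Constructing the prior}

Let $k=\lceil\psi^{-K/(2L)}\rceil$ and $\epsilon=c_1\sqrt\psi$, where $c_1\le1$ is a small constant. If $c'\le1/2$, then \eqref{eq:size} gives $k\le n\wedge p$. Independently and uniformly, draw labels $\pi_i\in\{1,\dots,k\}$, signs $s_i\in\{\pm1\}$ and a matrix $\mu\in\{\pm1\}^{k\times p}$. Let $\Gamma\in\R^{n\times k}$ have entry $s_i$ in position $(i,\pi_i)$ and zeros elsewhere. Put
\[
M=\epsilon\,\Gamma\mu,\qquad\text{so that }\|M\|=\epsilon .
\]

This matrix has at most $2k$ distinct rows. Place them at points of $[0,1]^K$ separated by $ck^{-1/K}$, and interpolate each column by smooth bumps with disjoint supports. All derivatives up to order $L$ are at most $C\epsilon k^{L/K}\le Cc_1$. Thus $M\in\mathcal M(L,\gamma,K)$ when $c_1$ is small.

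\begin{lemma}\label{lem:info}
The mutual information $\mathcal I$ between $\Gamma$ and the data is at most $Cc_1^2n$.
\end{lemma}

\begin{proof}
We use the fact that $\mathcal I$ is at most the average Kullback--Leibler divergence of the law of the data given $\Gamma$ from any fixed reference law. Taking the reference law with $M=0$, and using convexity, gives $\mathcal I\le N\epsilon^2/(2\sigma^2)$. This proves the lemma if $\psi\le2n/N$.

Otherwise the first term in \eqref{eq:psi} is at least $\psi/2$. In that case
\begin{equation}\label{eq:case}
\psi^2/k\le\psi^{(4L+K)/(2L)}\le Cnp/N^2 .
\end{equation}
Use the reference law with uniform positions and with independent responses distributed as $\frac12N(\epsilon,\sigma^2)+\frac12N(-\epsilon,\sigma^2)$. Relative to this mixture, $N(\pm\epsilon,\sigma^2)$ has density $1\pm g$, where $g(y)=\tanh(\epsilon y/\sigma^2)$. Under the mixture, $\E g=0$ and $a:=\E g^2\le C\epsilon^2$.

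Condition on $\Gamma$ and on the positions. Group the observations by the pair $(\pi_{i_t},j_t)$. Different groups involve different entries of $\mu$, so they are independent. A group of size $b$ has likelihood ratio
\[
\tfrac12\prod_t(1+s_{i_t}g(y_t))+\tfrac12\prod_t(1-s_{i_t}g(y_t)).
\]
Its second moment under the reference law is $\sum_l\binom b{2l}a^{2l}\le\exp\big(\binom b2a^2\big)$. The divergence for the group is therefore at most $\binom b2a^2$.

Averaged over labels and positions, two observations fall in the same group with probability at most $p^{-1}(1/n+1/k)\le2/(pk)$. Hence, by \eqref{eq:case},
\[
\mathcal I\le a^2N^2/(pk)\le Cc_1^4n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an estimator $\hT$. Cut $[0,1]^K$ into a grid whose mesh is a small multiple of $(\epsilon/A)^{1/L}$. Let $\widehat P$ be the orthogonal projection in $\R^n$ onto the vectors $(f(\widehat\theta_i))_{i\le n}$, where $f$ is piecewise polynomial of degree less than $L$ on this grid. By Taylor's theorem,
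\begin{equation}\label{eq:proj}
\|(I_n-\widehat P)G(\hT)\|\le\epsilon/4\qquad\text{whenever }\|G\|_{C^L}\le A .
\end{equation}
By \eqref{eq:size}, the rank of $\widehat P$ is at most $R:=C(A/\epsilon)^{K/L}\le Cc_1^{-K/L}c'n$.

Consider first a fixed orthogonal projection $P$ of rank at most $R$. Given the labels, $|P\Gamma|^2=s^TBs$, where $B_{ii'}=P_{ii'}\mathbf 1\{\pi_i=\pi_{i'}\}$. The matrix $B$ consists of diagonal blocks of $P$. Hence $0\preceq B\preceq I_n$ and $\operatorname{tr}B\le R$. With $\zeta$ an independent standard Gaussian vector,
\[
\E e^{s^TBs/4}=\E e^{\zeta^TB^{1/2}s/\sqrt2}\le\E e^{\zeta^TB\zeta/4}=\det(I_n-B/2)^{-1/2}\le e^{R/2}.
\]

Now apply the Donsker--Varadhan inequality to the joint law of $(\Gamma,\widehat P)$ and the product of its marginals. Together with the data processing inequality and Lemma~\ref{lem:info}, it gives
\[
\E|\widehat P\Gamma|^2\le4\mathcal I+2R\le C\big(c_1^2+c_1^{-K/L}c'\big)n .
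\]

Since $k\le p$, there is an absolute constant $C_2$ such that the squared operator norm of $\mu$ is at most $C_2p$ with probability at least $0.9$ (Vershynin, 2018, Theorem~4.4.5). Choose $c_1$, and then $c'$, so small that $\E|\widehat P\Gamma|^2\le n/(160C_2)$. By Markov's inequality, with probability at least $0.8$,
\[
\|\widehat PM\|^2\le C_2\epsilon^2|\widehat P\Gamma|^2/n\le\epsilon^2/16 .
\]
On this event, \eqref{eq:proj} shows that every $G$ with $\|G\|_{C^L}\le A$ satisfies
\[
\|M-G(\hT)\|\ge\|(I_n-\widehat P)M\|-\epsilon/4\ge\epsilon/2 .
\]
Thus $\ell_A(\hT,M)\ge c_1^2\psi/4$ with probability at least $0.8$ under the prior. The same bound must then hold for some $M$ in its support. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aamari, E. and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47, 177--204.
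\item Balka, R. and T. Keleti (2024). Lipschitz images and dimensions. \emph{Adv. Math.} 446.
\item Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}.
\item Even, B. (2026). Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.
\item Even, B., C. Giraud, and N. Verzelen (2024). Computation-information gap in high-dimensional clustering. In \emph{COLT}.
\item Fan, J. and J. Cheng (2018). Matrix completion by deep matrix factorization. \emph{Neural Networks} 98, 34--41.
\item Fefferman, C. (2005). Interpolation and extrapolation of smooth functions by linear operators. \emph{Rev. Mat. Iberoam.} 21, 313--348.
\item Fefferman, C., S. Ivanov, M. Lassas, and H. Narayanan (2019). Fitting a manifold of large reach to noisy data. arXiv:1910.05084.
\item Fefferman, C. and B. Klartag (2009). Fitting a $C^m$-smooth function to data II. \emph{Rev. Mat. Iberoam.} 25, 49--273.
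\item Fefferman, C., S. Mitter, and H. Narayanan (2016). Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.} 29, 983--1049.
\item Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.
\item Garg, N., G. Konjevod, and R. Ravi (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. \emph{J. Algorithms} 37, 66--84.
\item Hastie, T. and W. Stuetzle (1989). Principal curves. \emph{J. Amer. Statist. Assoc.} 84, 502--516.
\item Ingster, Y. and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item K\'egl, B., A. Krzy\.zak, T. Linder, and K. Zeger (2000). Learning and design of principal curves. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 22, 281--297.
\item Kolmogorov, A. and V. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
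\item Koltchinskii, V., K. Lounici, and A. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.
\item Lugosi, G. and S. Mendelson (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175, 957--973.
\item Miller, G., R. Peng, and S. C. Xu (2013). Parallel graph decompositions using random shifts. In \emph{SPAA}.
\item Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2096--2126.
\item Pilliat, E., A. Carpentier, and N. Verzelen (2023). Optimal permutation estimation in crowd-sourcing problems. \emph{Ann. Statist.} 51, 935--961.
\item Rothvo{\ss}, T. (2011). Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473.
\item Smola, A., S. Mika, B. Sch\"olkopf, and R. Williamson (2001). Regularized principal manifolds. \emph{J. Mach. Learn. Res.} 1, 179--209.
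\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xiang, Y., T. Zhang, X. Wang, A. Shojaie, and N. Simon (2021). On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874.
\end{list}

\end{document}
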